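# The Optimal Worst-Case Consensus Speed of Rank-1 LTI Controllers over Randomly Switching Directed Graphs, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a Multi-Agent System (MAS) can reach mean-square consensus when its directed topology switches randomly among graphs that need not be balanced. We assume that in-degrees are at most one, that the link weights mix exponentially at rate $\theta$ relative to their means, and that the mean graph is strongly connected with algebraic connectivity at least $\lambda$. First, we consider identical linear time-invariant (LTI) controllers of order $r$ that exchange one scalar signal. For small $\lambda$, their best worst-case speed over networks of all sizes is

$$\frac{\theta\lambda}{r(\lambda^{-1/(2r)}-1)},$$

up to factors depending only on the mixing constant. An explicit controller attains this order, and it applies to heterogeneous feedback linearizable agents with Input-to-State Stable (ISS) internal dynamics. Next, we consider any fixed LTI controller, of any rank, that reaches consensus on all fixed balanced connected graphs. For all but finitely many switching rates, its speed is at most exponentially small in the number of agents on some networks that switch between two graphs with a balanced union. Lastly, an explicit example shows the size of this effect.

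## I. Introduction

Links in sensor, vehicle and power networks fail and recover at random. Failures are correlated in time and may affect only one direction of a link, so the graph present at a given instant is rarely balanced. A designer usually knows only the mean graph and the time scale of the fluctuations, and needs to know what consensus speed this information guarantees.

Whether consensus occurs is well understood for single integrators over ergodic and Markovian graphs [2], [3], and for linear agents over balanced Markovian graphs [4]. Less is known about the speed. It is controlled by the algebraic connectivity when every graph is balanced and connected [5]. Independent graph sequences were treated in [6]. Averaging theory [7] covers a given network under sufficiently fast switching. Random walks on edge-Markovian random graphs were studied in [8]. More recently, [9] analyzed noise on undirected Markov switching graphs, and [10] bounded the rate of Markovian push-sum. On the other hand, deterministically chosen graph sequences can make random walks and consensus exponentially slow [11], [12].

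Nguyen [1] proposed rank-1 dynamic controllers with arbitrarily small coupling strength for heterogeneous nonlinear agents. Under Markovian switching, only the *union* of the graphs was required to be balanced. Theorem 4 of [1] states a speed proportional to the coupling strength times the algebraic connectivity of the union. Its proof treats the state as independent of the current graph, and the formula turns out to be false (Section VI). This leaves open what speed rank-1 controllers can guarantee without balance, and which controller guarantees it.

Under the mixing assumption A1 below, we obtain the following answers.

First, a rank-1 controller of order $r$, tuned to $\lambda$, guarantees a speed of order $\lambda^{1+1/(2r)}$ for each fixed $r$, whatever the number of agents (Theorem 1). A time-varying version needs a common clock but no information on the network.

Second, for small $\lambda$, no rank-1 LTI controller of order $r$ does better in the worst case, even if the mean graph is balanced (Theorem 2). The bounds match uniformly in $r$. The optimum is of order $\lambda^{3/2}$ for the static law and $\lambda/\log(1/\lambda)$ for unlimited order. The static law has a critical coupling strength of order $\theta\sqrt\lambda$, above which its worst-case speed is zero.

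Third, without tuning, extra signals do not prevent exponential slowness. Every fixed LTI controller that works on all fixed balanced connected graphs suffers from it on some two-graph networks with a balanced union, at arbitrarily high switching rates (Theorem 3).

Two underlying ideas are borrowed. The slow networks are ratchets, related to history-dependent Parrondo games [13] and to the examples of [11], [12]. Removing Markovian bias by looking one mixing time into the past is standard in stochastic approximation [14], [15]. To our knowledge, the speed law and the two converse theorems are new.

## II. Preliminaries

### A. Notations and Symbols

The vector of ones is $\mathbf 1$. For a positive probability vector $\nu\in\mathbb R^N$, we write

$$\langle x,x'\rangle=\sum_i\nu_ix_ix_i',\qquad \|x\|^2=\langle x,x\rangle,\qquad \tilde x=\Pi x=x-\langle x,\mathbf 1\rangle\mathbf 1 .$$

For an integer $r\ge1$, put $\psi_r(x)=r(x^{1/r}-1)$. For $x\ge e$ and $K\ge1$,

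$$1\le\log x\le\psi_r(x)\le x^{1/r}\log x,\qquad \psi_r(Kx)\le2K\psi_r(x).\tag{1}$$

The last inequality follows from $\psi_r(Kx)=K^{1/r}\psi_r(x)+\psi_r(K)$ and $\psi_r(K)\le K$.

### B. Graph Theory

There are $N\ge2$ agents. Agent $i$ listens to agent $j\ne i$ with weight $a_{ij}(t)\ge0$, where $\sum_ja_{ij}(t)\le1$. If $L(t)$ is the Laplacian, then $P(t)=I-L(t)$ is row-stochastic. Conversely, every row-stochastic matrix defines such a graph. The weights are right-continuous and adapted to a filtration $\mathcal F_t$.

- **A1:** There are a strongly connected *mean graph* $\bar{\mathcal G}$ with weights $\bar a_{ij}$, and constants $\kappa\ge1$, $\theta>0$, such that
$$\big|\mathbb E[a_{ij}(t)\mid\mathcal F_{t'}]-\bar a_{ij}\big|\le\kappa e^{-\theta(t-t')}\bar a_{ij},\qquad t\ge t'\ge0.$$

Every finite ergodic Markov chain of graphs with a strongly connected union satisfies A1. Here $1/\kappa$ is the least stationary probability, and $\theta$ is the spectral gap of the additively reversibilized generator. Independent on–off Markov links with availability at least $p$ satisfy A1 with $\kappa=1/p$, for every $N$. A fixed strongly connected graph satisfies it for all $\kappa,\theta$.

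A *flip network with rate $q$* has $P(t)=P_{\sigma(t)}$, where $\sigma(t)\in\{\pm1\}$ is a stationary Markov chain that changes sign at rate $q/2$. If $\bar P=(P_++P_-)/2$ is irreducible, A1 holds with $\kappa=1$ and any $\theta\le q$. If $\bar P$ is also doubly stochastic, the union graph is balanced, as assumed in [1].

Let $\nu$ be the probability vector with $\nu^T\bar L=0$, and define

$$\mathcal E(x)=\langle x,\bar Lx\rangle=\tfrac12\sum_{i,j}\nu_i\bar a_{ij}(x_i-x_j)^2,\qquad \lambda(\bar{\mathcal G})=\min_{\tilde x\ne0}\frac{\mathcal E(x)}{\|\tilde x\|^2}.$$

We call $\lambda(\bar{\mathcal G})$ the *connectivity*. For a balanced mean graph, it is the second smallest eigenvalue of $(\bar L+\bar L^T)/2$. Assumption A1 and $\nu^T\bar L=0$ give

$$a_{ij}(t)\le2\kappa\bar a_{ij},\qquad \sum_j\bar a_{ij}\le1,\qquad \sum_i\nu_i\bar a_{ij}\le\nu_j,\qquad \mathcal E(x)\le2\|\tilde x\|^2.\tag{2}$$

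### C. Consensus of Linear MASs

After the local linearization of [1], each agent together with its controller has the form

$$\dot z_i=Az_i+Bv_i,\qquad y_i=Cz_i,\qquad v_i=\sum_ja_{ij}(t)(y_j-y_i),\tag{3}$$

with $z_i\in\mathbb R^r$ and $y_i\in\mathbb R^k$. An *LTI controller of order $r$ and rank $k$* is any such real triple $(A,B,C)$ with $\det A=0$. The singularity of $A$ allows a non-zero consensus. The *static law* with coupling strength $\mu$ is $\dot y=-\mu L(t)y$. The rank-1 controller of [1] has $CA=0$, so its exchanged signals obey the static law.

**Definition 1.** The *consensus speed* is the infimum, over deterministic initial states, of

$$\liminf_{t\to\infty}\;-\frac1t\log\mathbb E\sum_{i,j}|z_i(t)-z_j(t)|^2 .$$

Put $T(s)=C(sI-A+BC)^{-1}B$. Then

$$\det\big(sI-A+(1-\zeta)BC\big)=\det(sI-A+BC)\,\det\big(I-\zeta T(s)\big).\tag{4}$$

In particular, if $A-BC$ is Hurwitz, then $1$ is an eigenvalue of $T(0)$.

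**Lemma 1.** *Let $0<\lambda<1$ and $\zeta\in\mathbb C$ with $|\zeta|<1-\lambda$. There is a fixed balanced graph of connectivity at least $\lambda$ on which every eigenvalue of $A-(1-\zeta)BC$ is an eigenvalue of the disagreement dynamics.*

*Proof:* For large $N$, the point $\zeta/(1-\lambda)$ is a convex combination $\sum_jp_je^{2\pi\mathrm ij/N}$. Let $S$ be the cyclic shift, and take

$$P=(1-\lambda)\sum_jp_jS^j+\frac{\lambda}{N}\mathbf 1\mathbf 1^T.$$

This matrix is positive and doubly stochastic. On $\mathbf 1^\perp$ it has norm at most $1-\lambda$ and has the eigenvalue $\zeta$. ∎

Every function of $\sigma\in\{\pm1\}$ has the form $g_0+\sigma g_1$. Define

$$\mathcal T_s(g_0+\sigma g_1)=T(s)g_0+\sigma T(s+q)g_1.$$

**Lemma 2.** *Consider a flip network with rate $q$. Suppose that $s$ and $s+q$ are not eigenvalues of $A-BC$, and that vectors $f(\sigma,i)\in\mathbb C^k$ satisfy*

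$$f(\sigma,i)=\mathcal T_s\sum_jP_\sigma(i,j)f(\sigma,j).\tag{5}$$

*If $f(\sigma,\cdot)$ is non-constant for some $\sigma$, the consensus speed is at most $-2\operatorname{Re}s$.*

*Proof:* Put $A_c=A-BC$. The moments $m_{\sigma,i}=\mathbb E[z_i1_{\{\sigma(t)=\sigma\}}]$ obey the standard equations [16]

$$\dot m_{\sigma,i}=A_cm_{\sigma,i}+B\sum_jP_\sigma(i,j)Cm_{\sigma,j}+\tfrac q2(m_{-\sigma,i}-m_{\sigma,i}).$$

Write the sum in (5) as $g_0(i)+\sigma g_1(i)$. Substitution shows that

$$m_{\sigma,i}=e^{st}\big[(sI-A_c)^{-1}Bg_0(i)+\sigma((s+q)I-A_c)^{-1}Bg_1(i)\big]$$

is a solution, with $Cm_{\sigma,i}=e^{st}f(\sigma,i)$.

This solution is a finite linear combination of solutions generated by deterministic pairs $(z(0),\sigma(0))$. Each initial sign has probability $1/2$. Hence each of those solutions satisfies $|m_{\sigma,i}-m_{\sigma,j}|^2\le2\mathbb E|z_i-z_j|^2$, where the expectation is for the stationary chain. The claim follows. ∎

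**Lemma 3.** *Let $\bar P$ be irreducible, with invariant distribution proportional to positive integers $K_i$. Replace node $i$ by $K_i$ copies, each giving weight $P_\sigma(i,j)/K_j$ to each copy of $j$. The new mean graph is balanced and strongly connected, with connectivity at least $\min\{1,\lambda(\bar{\mathcal G})\}$. Every solution of (5) extends to the copies.*

*Proof:* The new mean matrix is irreducible, and its column sums are $\sum_iK_i\bar P(i,j)/K_j=1$. On functions that are constant on each set of copies, the new matrices act as the old ones. They map the orthogonal complement to zero. ∎

## III. Rank-1 Consensus Design under Randomly Switching Topology

### A. Linear MASs

For $\alpha>0$, consider the rank-1 controller of order $r$

$$\dot z_i^l=\alpha(z_i^{l-1}-z_i^l),\quad l=1,\dots,r,\qquad y_i=z_i^r,\qquad z_i^0=y_i+\tfrac12v_i.\tag{6}$$

Each variable moves toward a convex combination of state variables. Thus all of them stay in the interval spanned by the initial values. The cascade ensures that what an agent transmits depends very little on the recent topology.

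**Theorem 1.** *Assume A1, let $0<\lambda\le\lambda(\bar{\mathcal G})$, and suppose that*

$$(1+\theta/\alpha)^r\ge400\kappa^2/\sqrt\lambda .\tag{7}$$

*Then, for an absolute constant $K_0$, the solutions of (6) satisfy*

$$\mathbb E\sum_{l=1}^r\|\Pi z^l(t)\|^2\le\frac{K_0\kappa^3}{\lambda}\,e^{-\alpha\lambda t/(4r)}\sum_{l=1}^r\|\Pi z^l(0)\|^2.\tag{8}$$

*Proof:* Put $\gamma=\alpha\lambda/(4r)$, $\omega=(1-\gamma/\alpha)^{-1}$ and $w=z^0$. Since $\lambda\le2$ by (2), we have $\omega^{-r}\ge1-\lambda/4\ge1/2$.

*Step 1: dissipation.* Let $V=\sum_{l=1}^r\omega^{r-l+1}\|\Pi z^l\|^2$. We have

$$\tfrac d{dt}\|\Pi z^l\|^2\le\alpha\big(\|\Pi z^{l-1}\|^2-\|\Pi z^l\|^2\big).$$

The weighted sum telescopes, so for any input $w$ of the cascade,

$$\dot V+\gamma V\le\alpha\big(\omega^r\|\tilde w\|^2-\|\tilde y\|^2\big).\tag{9}$$

For $w=y+v/2$, use $\|\tilde w\|\le\|\tilde y+v/2\|$ and $v_i^2\le\sum_ja_{ij}(y_j-y_i)^2$ to get

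$$\|\tilde w\|^2-\|\tilde y\|^2\le\sum_{i,j}\nu_ia_{ij}(t)(y_j-y_i)\frac{3\tilde y_i+\tilde y_j}{4}=-\tfrac12\mathcal E(y)+\mathcal B_t(y,y),$$

where

$$\mathcal B_t(x,x')=\sum_{i,j}\nu_i\big(a_{ij}(t)-\bar a_{ij}\big)(x_j'-x_i')\frac{3\tilde x_i+\tilde x_j}{4}.$$

Since $(1-\omega^{-r})\|\tilde y\|^2\le\mathcal E(y)/4$, it follows that

$$\dot V+\gamma V\le\alpha\omega^r\big(-\tfrac14\mathcal E(y)+\mathcal B_t(y,y)\big).\tag{10}$$

*Step 2: correlation with the topology.* For a random vector $x$, put $D(x)=(\mathbb E\,\mathcal E(x))^{1/2}$. By Cauchy–Schwarz and (2),

$$\sum_{i,j}\nu_i\bar a_{ij}|x_j'-x_i'|\frac{|3\tilde x_i+\tilde x_j|}{4}\le\sqrt{2\mathcal E(x')}\,\|\tilde x\|\le\sqrt{2\mathcal E(x)\mathcal E(x')/\lambda}.$$

Let $x$ be $\mathcal F_{t-a}$-measurable and $x'$ be $\mathcal F_{t-a'}$-measurable. Conditioning at the later of the two times and applying A1 gives

$$|\mathbb E\mathcal B_t(x,x')|\le\kappa\sqrt{2/\lambda}\,\big(e^{-\theta a}+e^{-\theta a'}\big)D(x)D(x').\tag{11}$$

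Let $y^\circ$ be the deterministic response of the cascade to its initial state with $w=0$. Then

$$y(t)=y^\circ(t)+\int_0^t\phi(a)w(t-a)\,da,\qquad \phi(a)=\frac{\alpha^ra^{r-1}e^{-\alpha a}}{(r-1)!}.$$

Bilinearity and (11) yield $|\mathbb E\mathcal B_t(y,y)|\le3\kappa\lambda^{-1/2}X(t)Y(t)$, where

$$X(t)=D(y^\circ(t))+\int_0^t\phi(a)D(w(t-a))\,da,$$

$$Y(t)=e^{-\theta t}D(y^\circ(t))+\int_0^te^{-\theta a}\phi(a)D(w(t-a))\,da.$$

Moreover, (2) gives $\mathcal E(v)\le2\|v\|^2\le8\kappa\mathcal E(y)$. Hence $D(w)\le3\sqrt\kappa\,D(y)$.

*Step 3: integration.* Fix $t_1$ and write

$$[F]=\Big(\int_0^{t_1}e^{\gamma t}F(t)^2dt\Big)^{1/2},\qquad J=[D(y)],\qquad d=[D(y^\circ)],\qquad \delta=(1+\theta/\alpha)^{-r}.$$

The Laplace transform of $\phi$ is $(1+s/\alpha)^{-r}$. At $s=-\gamma/2$ it is at most $(1-\lambda/8)^{-1}\le4/3$. At $s=\theta-\gamma/2$ it is at most $4\delta/3$, because

$$1+\frac{\theta-\gamma/2}{\alpha}\ge\Big(1+\frac\theta\alpha\Big)\Big(1-\frac\gamma{2\alpha}\Big).$$

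Young's convolution inequality gives

$$[X]\le d+4\sqrt\kappa\,J,\qquad [Y]\le d+4\sqrt\kappa\,\delta J.$$

By (7), $48\kappa^2\delta\lambda^{-1/2}\le1/8$. Multiplying (10) by $e^{\gamma t}$, taking expectations and integrating, we obtain

$$e^{\gamma t_1}\mathbb EV(t_1)-V(0)\le\alpha\omega^r\Big(-\tfrac18J^2+24\kappa^{3/2}\lambda^{-1/2}dJ+3\kappa\lambda^{-1/2}d^2\Big).$$

Maximizing over $J$ bounds the right side by an absolute constant times $\alpha\kappa^3d^2/\lambda$. Inequality (9) with $w=0$, together with (2), gives $d^2\le2V(0)/\alpha$. The weights in $V$ lie in $[1,2]$, so (8) follows. ∎

Condition (7) involves global information. A common clock removes the need for it.

**Corollary 1.** *Assume A1, put $\lambda=\lambda(\bar{\mathcal G})$, and use $\alpha(t)=(1+t)^{-1/(2r+1)}$ in (6). If all initial values lie in $[0,1]$ and $0<\epsilon<1$, then $\mathbb E\|\Pi y(t)\|^2\le\epsilon$ for all*

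$$t\ge K\Big(\frac1\lambda\log\frac4{\lambda\epsilon}\Big)^{1+1/(2r)},$$

*where $K$ depends only on $r,\kappa,\theta$.*

*Proof:* The value $\alpha(t_0)$ satisfies (7) for some $t_0=O(\lambda^{-1-1/(2r)})$, and all states are still in $[0,1]$ at that time. Condition on $\mathcal F_{t_0}$ and use $\int_{t_0}^t\alpha$ as the new time. The controller becomes (6) with $\alpha=1$, and A1 holds with rate $\theta/\alpha(t_0)$. Theorem 1 gives

$$\mathbb E\|\Pi y(t)\|^2\le K_0r\kappa^3\lambda^{-1}\exp\Big(-\frac\lambda{4r}\int_{t_0}^t\alpha\Big).$$

The integral is at least $(1+t)^{2r/(2r+1)}-(1+t_0)^{2r/(2r+1)}$. ∎

### B. Heterogeneous Nonlinear MASs

We now return to the affine single-input single-output agents of [1].

- **A2:** Agent $i$ measures its own state and has a global normal form
$$y_i^{(r_i)}=F_i(\xi_i,\eta_i)+G_i(\xi_i,\eta_i)u_i,\qquad \dot\eta_i=\vartheta_i(\xi_i,\eta_i),$$
where $\xi_i=(y_i,\dots,y_i^{(r_i-1)})$, $G_i$ never vanishes, and the $\eta_i$-dynamics is ISS.

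**Corollary 2.** *Assume A2 and the hypotheses of Theorem 1, with $r\ge\max_ir_i$. There are local controllers, exchanging only the outputs $y_i$, under which all states are bounded and the outputs reach mean-square consensus with speed at least $\alpha\lambda/(4r)$.*

*Proof:* As in [1], put $u_i=(\hat u_i-F_i)/G_i$ and generate $\hat u_i$ through $r-r_i$ integrators, so that $y_i^{(r)}$ can be assigned freely. Assign it so that

$$(d/dt+\alpha)^ry_i=\alpha^r(y_i+v_i/2).$$

Then $z_i^l=(1+\alpha^{-1}d/dt)^{r-l}y_i$ obeys (6), and Theorem 1 applies. The $z_i^l$ are bounded, hence so are the $\xi_i$. The ISS property bounds the $\eta_i$. ∎

## IV. Optimal Consensus Speed of Rank-1 Controllers

### A. A Necessary Attenuation Condition

For the controller (6), condition (7) makes $|T(q)|$ at most a constant times $\sqrt\lambda$ for $q\ge\theta$. We first show that every rank-1 LTI controller needs this attenuation.

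**Proposition 1.** *Let $0<\lambda\le10^{-3}$ and $q>0$. Suppose that a rank-1 LTI controller has $A-BC$ Hurwitz and $|T(q)|>3\sqrt\lambda$. For every $\rho>0$, its speed is at most $2\rho$ on some flip network with rate $q$ whose mean graph is balanced and has connectivity at least $\lambda$.*

*Proof:* Choose a rational $b\in[\sqrt{2\lambda},2\sqrt\lambda]$, and let $\varepsilon$ be the sign of $T(q)$. Note that $|T(q)|>b/(1-b)$.

*Step 1: the network.* Take sites $n=1-M,\dots,M$. For $n\ge1$, the outer and inner neighbors of $n$ are $n^+=\min\{n+1,M\}$ and $n^-=n-1$. For $n\le0$, define them by the reflection $n\mapsto1-n$.

The nodes are pairs $(n,u)$ with $u=\pm1$. In mode $\sigma$, node $(n,u)$ gives weight

$$p=(1-b)(1+\varepsilon u\sigma)/2$$

to $(n^+,\sigma)$, and weight $1-p$ to $(n^-,\sigma)$.

*Step 2: its connectivity.* On functions of $n$ alone, $\bar P$ acts as

$$(\mathcal Kh)(n)=\tfrac{1-b}2h(n^+)+\tfrac{1+b}2h(n^-).$$

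The chain $\mathcal K$ is reversible, with weights $m_n=m_{1-n}\propto\big(\frac{1-b}{1+b}\big)^n$ for $n\ge1$. The average of $p$ over $u$ does not depend on $\sigma$, so $\nu(n,u)=m_n/2$ is invariant for $\bar P$.

Delete site $1$ from $\mathcal K$. The remaining matrix maps the positive vector $(m_n^{-1/2})$ to at most $\sqrt{1-b^2}$ times itself, entrywise. Its spectral radius is therefore at most $\sqrt{1-b^2}$. By interlacing, so is the second largest eigenvalue of $\mathcal K$.

The orthogonal complement of the functions of $n$ consists of the functions $f(n,u)=u\,o(n)$. It is also invariant, since

$$(\bar Pf)(n,u)=\varepsilon u\,\tfrac{1-b}2\big(o(n^+)-o(n^-)\big).\tag{12}$$

Here $|\bar Pf|^2\le(1-b)\mathcal K(o^2)$, so $\|\bar Pf\|^2\le(1-b)\|f\|^2\le(1-b^2)\|f\|^2$.

Thus the connectivity is at least $1-\sqrt{1-b^2}\ge b^2/2\ge\lambda$. Since $\nu>0$, this also shows that $\bar P$ is irreducible. As $\nu$ is rational, Lemma 3 makes the mean graph balanced.

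*Step 3: a slow mode.* Put

$$R_+=\tfrac{1-b}2\big(T(s)+\varepsilon T(s+q)\big),\qquad R_-=T(s)-R_+,$$

and suppose that

$$h(n)=R_+h(n^+)+R_-h(n^-)\quad\text{for all }n.\tag{13}$$

Define $f(\sigma,(n,u))=\mathcal T_s[\,p\,h(n^+)+(1-p)h(n^-)]$. By (13), $f(\sigma,(n,\sigma))=h(n)$. Hence $f$ solves (5).

At $s=0$ we have $R_++R_-=1$ and $R_+>1/2$. The roots $x_1(s),x_2(s)$ of $R_+x^2-x+R_-$ are thus holomorphic near $0$, with $x_1(0)=1$ and $|x_2(0)|<1$. The root $x_1$ is not constant, because otherwise $T\equiv1$, whereas $T$ is strictly proper. Take

$$h(n)=(1+x_2)x_1^n-(1+x_1)x_2^n,\qquad n\ge0.$$

Then $h(1)=-h(0)=x_1-x_2\ne0$. Extend $h$ by $h(1-n)=-h(n)$. All equations (13) hold provided that $h(M+1)=h(M)$, which reads

$$x_1-1=\Big(\frac{x_2}{x_1}\Big)^M\frac{(1+x_1)(x_2-1)}{1+x_2}.$$

As $M\to\infty$, the right side tends to zero uniformly near $s=0$. The left side has an isolated zero at $0$. By Rouché's theorem, for large $M$ there is a solution with $|s|<\rho$. Lemma 2 completes the proof. ∎

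**Remark 1.** The static law is (6) with $r=1$ and $\alpha=2\mu$, and it has $T(q)=\mu/(\mu+q)$. Let $\lambda\le10^{-3}$, and consider all networks satisfying A1 with connectivity at least $\lambda$. If $\mu\le\theta\sqrt\lambda/(800\kappa^2)$, the speed is at least $\mu\lambda/2$ on each of them. If $\mu\ge4\theta\sqrt\lambda$, the infimum of the speeds is zero.

### B. The Speed Law

The next lemma quantifies the cost of attenuation at a given order.

**Lemma 4.** *Let $f$ be a real rational function of degree at most $r$ with $|f|\le1$ on $\operatorname{Re}s>0$. Suppose that $|f|\le\delta\le1/e$ on $[1,\infty)$, and that $f(x_0)=1-\lambda\ge1/2$ for some $x_0>0$. Then*

$$x_0\le\frac{103\,\lambda}{\psi_r(1/\delta)}.$$

*Proof:* Write $f=f_1/f_2$ in lowest terms. The zeros of $f_2$ have non-positive real parts. So, for $x>0$, the function $|f_2(x)|$ is non-decreasing and $|f_2(x)|/x^r$ is non-increasing.

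By Chebyshev's extremal property, a polynomial of degree at most $r$ that is bounded by $1$ on $[1,2]$ is bounded by $6^r$ on $[0,1]$. Since $|f_1|\le\delta|f_2(2)|$ on $[1,2]$, we get

$$|f(x)|\le\delta(12/x)^r,\qquad0<x\le1.$$

If $12e\delta^{1/r}\le1$, put $\rho=12e\delta^{1/r}$ and $H=r$. Otherwise put $\rho=1$ and $H=\log(1/\delta)$. In both cases $H\ge1$ and $|f|\le e^{-H}$ on $[\rho,\infty)$, so $x_0<\rho$. Also $H/\rho\ge\psi_r(1/\delta)/(12e)$, by the definition of $\psi_r$ in the first case and by (1) in the second.

Consider the right half-plane slit along $[\rho,\infty)$. There, $\frac2\pi\operatorname{Re}\arcsin(s/\rho)$ is bounded and harmonic. It equals $0$ on the imaginary axis and $1$ on the slit. The maximum principle for subharmonic functions bounded above [17], applied with $\log|f|$, gives

$$2\lambda\ge-\log f(x_0)\ge\frac{2H}\pi\arcsin\frac{x_0}\rho\ge\frac{2Hx_0}{\pi\rho}.$$

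Since $12e\pi<103$, the lemma follows. ∎

Fix $\kappa$ and $\theta$. The *worst-case speed* of a controller is the infimum of its speeds over all networks, of any size, that satisfy A1 and have connectivity at least $\lambda$. Let $\Gamma_r(\lambda)$ be the supremum of the worst-case speed over all rank-1 LTI controllers of order at most $r$. These controllers may depend on $\lambda,\kappa,\theta$, and their gains are unrestricted.

**Theorem 2.** *For all $r\ge1$, $\kappa\ge1$, $\theta>0$ and $0<\lambda\le10^{-3}$,*

$$\frac1{3200\kappa^2}\cdot\frac{\theta\lambda}{r(\lambda^{-1/(2r)}-1)}\;\le\;\Gamma_r(\lambda)\;\le\;2500\cdot\frac{\theta\lambda}{r(\lambda^{-1/(2r)}-1)}.$$

*The upper bound remains true if only fixed balanced graphs and flip networks with a balanced mean graph are allowed.*

*Proof:* For the lower bound, choose $\alpha$ with equality in (7). Theorem 1 gives the speed $\theta\lambda/\big(4\psi_r(400\kappa^2\lambda^{-1/2})\big)$, and (1) gives the stated bound.

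For the upper bound, rescale time so that $\theta=1$. Suppose that a controller has speed at least $2g>0$ on the restricted class. By Lemma 1, $A-(1-\zeta)BC$ has no eigenvalue in $\operatorname{Re}s>-g$ whenever $|\zeta|<1-\lambda$. Thus $A-BC$ is Hurwitz, and (4) gives

$$T(0)=1,\qquad |T(s)|\le\frac1{1-\lambda}\quad\text{for }\operatorname{Re}s>-g.$$

Proposition 1 gives $|T(q)|\le\delta:=3\sqrt\lambda$ for every $q\ge1$.

Apply Lemma 4 to $f(s)=(1-\lambda)T((1+g)s-g)$ and $x_0=g/(1+g)$. We obtain $x_0\le103\lambda/\psi_r(1/\delta)<1/2$, and hence $g\le2x_0$. By (1), $\psi_r(\lambda^{-1/2})\le6\psi_r(1/\delta)$. Therefore $2g\le2472\lambda/\psi_r(\lambda^{-1/2})$. ∎

**Remark 2.** For $r=1,2,3,\dots$, the optimal exponents of $\lambda$ are $3/2,\,5/4,\,7/6,\dots$. Once $r\ge\log(1/\lambda)$, inequality (1) shows that the optimum is of order $\theta\lambda/\log(1/\lambda)$. So a speed proportional to $\lambda$ cannot be guaranteed by rank-1 LTI controllers of any order.

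## V. Fixed Controllers of Arbitrary Rank

The controllers of Section III either depend on $\lambda$ or vary in time. We now show that exchanging more signals cannot replace this dependence.

**Theorem 3.** *Suppose that an LTI controller, of any order and rank, reaches consensus on every fixed, balanced, strongly connected graph. For all but finitely many $q>0$, there are constants $c,K>0$ and flip networks with rate $q$ and arbitrarily large $N$ such that:*

1. *the mean graph is balanced, with connectivity at least $c/N^2$;*
2. *the consensus speed is at most $Ke^{-cN}$.*

*Proof:* When $T(q)$ is a matrix, the network of Proposition 1 may push different components in different directions. We insert relay nodes that give all relevant components the same drift.

*Step 1: an algebraic identity.* By Lemma 1 and (4), $A-BC$ is Hurwitz, $T(0)$ has spectral radius $1$, and $1$ is an eigenvalue of $T(0)$. Let $H$ be the corresponding spectral projector, which is a real polynomial in $T(0)$.

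The rational function $\det(HT(q)H+I-H)$ equals $1$ at $q=0$. Fix any $q>0$ at which it does not vanish. The matrix $T(0)HT(q)H$ is then invertible on $\operatorname{im}H$ and zero on $\ker H$. By Cayley–Hamilton, $H$ is a real polynomial in this matrix without constant term.

Put $T_0=T(s)$ and $T_1=T(s+q)$. For a binary word $w=e_0\cdots e_l$, put $T_w=T_{e_0}\cdots T_{e_l}$ and $|w|=l+1$. Expanding the polynomial and scaling it, we obtain words $w_1,\dots,w_J$ and coefficients $|c_j|\le1/2$ such that

$$Z(s):=\frac1J\sum_jc_jT_{w_j}\quad\text{satisfies}\quad Z(0)=\eta H,\qquad0<\eta<1.$$

Every word begins with $0$ and contains a $1$. We include $01$ and $011$ in the list, with zero coefficients if necessary. Define

$$W(s)=\frac1J\sum_jT_0^{|w_j|},\qquad R_\pm=\tfrac12(W\pm Z).$$

*Step 2: the network.* Use the sites of Proposition 1. Each site $n$ has one hub. For each word $w_j=e_0\cdots e_l$, it also has relay nodes $(n,j,p,u)$ with $1\le p\le l$ and $u=\pm1$. Set $e_{l+1}=0$. In mode $\sigma$, the links are as follows.

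- Node $(n,j,p,u)$ listens with weight one to $(n,j,p+1,u\sigma^{e_p+e_{p+1}})$.
- The hub follows the same rule with $p=0$ and $u=1$, with weight $1/J$ for each $j$.
- Listening to the fictitious node $(n,j,l+1,u)$ means giving weights $(1\pm c_ju)/2$ to the hubs at $n^\pm$.
- At the two end sites, the weight on $n^-$ is divided by an integer $d$, and the remainder goes to $n^+=n$. The integer $d$ is chosen in Step 4, independently of $M$.

Discard the relay nodes that cannot be reached from their hub.

In the chain $\bar P$, each step uses an independent fair sign. The final value of $u$ is a non-empty product of these signs, so it is fair. Successive hubs therefore perform a symmetric random walk, which leaves an end site with probability $1/(2d)$. During one excursion from a hub, each of its relay nodes is visited with probability $1/J$ or $1/(2J)$.

Hence $\bar P$ is irreducible, and its invariant distribution is proportional to integers between $1$ and $2Jd$. Apply Lemma 3. The resulting $N$ lies between constant multiples of $M$, and the non-zero mean weights are bounded below independently of $M$. Cauchy–Schwarz along a path from a minimum of $x$ to a maximum gives $\mathcal E(x)\ge cN^{-2}(\max x-\min x)^2$. This proves property 1.

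*Step 3: the mode equations.* Assign values $h(n)\in\mathbb C^k$, independent of $\sigma$, to the hubs. Put

$$\bar h=\tfrac12\big(h(n^+)+h(n^-)\big),\qquad h'=\tfrac12\big(h(n^+)-h(n^-)\big).$$

At an end site, replace $h(n^-)$ in these formulas by $h(n)+(h(n^-)-h(n))/d$. Backward induction from $p=l+1$ shows that (5) holds at the relay nodes with

$$f(\sigma,(n,j,p,u))=T_0^{\,l-p+1}\bar h+c_ju\,\sigma^{e_p}\,T_{e_p}\cdots T_{e_l}h'.$$

Since $e_0=0$, equation (5) at a hub becomes $h(n)=W\bar h+Zh'$. For $h(1-n)=-h(n)$, it remains to solve

$$h(n)=R_+h(n+1)+R_-h(n-1),\quad1\le n<M,\qquad h(0)=-h(1),\tag{14}$$

$$(I-W)h(M)+d^{-1}R_-\big(h(M)-h(M-1)\big)=0.\tag{15}$$

*Step 4: an exponentially small root.* The matrices $R_\pm(0)$ preserve $\operatorname{im}H$ and $\ker H$. On $\operatorname{im}H$, the matrix $W(0)-I$ is nilpotent, so a suitable norm makes it arbitrarily small. On $\ker H$, the spectral radius $\rho_1$ of $W(0)$ is less than one, because $|\zeta^2+\zeta^3|<2$ whenever $|\zeta|\le1$ and $\zeta\ne1$.

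Choose $x<1$ so close to $1$ that

$$(1+\eta)x+(1-\eta)/x<2,\qquad \rho_1(x+1/x)<2.$$

Then each of the two subspaces has a norm in which $x\|R_+(0)\|+\|R_-(0)\|/x<1$. Let $|\cdot|$ be the maximum of these norms on the two components. Give sequences the norm $\max_{1\le n<M}x^{M-n}|h(n)|$.

For given $h(M)$, the right side of (14) is a contraction at $s=0$, uniformly in $M$. By continuity of $R_\pm$, this persists on a disc $|s|\le\rho$ independent of $M$. Thus (14) has a unique solution, and

$$h(M-1)=G_M(s)h(M),$$

where $G_M$ is holomorphic and uniformly bounded on the disc.

Take $\xi\ne0$ with $T(0)\xi=\xi$. At $s=0$, the sequence $h(1)=\dots=h(M)=\xi$ satisfies (14) except at $n=1$. There the error has weighted norm $O(x^M)$. Hence $G_M(0)\xi=\xi+O(x^M)$, and the determinant

$$\Phi_M(s)=\det\big(I-W+d^{-1}R_-(I-G_M)\big)$$

satisfies $\Phi_M(0)=O(x^M)$.

The rational function $\det(I-W(s))$ vanishes at $0$ and tends to $1$ at infinity. Decrease $\rho$ so that it has no zero on $|s|=\rho$, and let $j_0\ge1$ be its number of zeros inside. Now fix $d$ large. For all $M$, the function $|\Phi_M|$ is then bounded below on the circle by a positive constant. By Rouché's theorem, $\Phi_M$ has exactly $j_0$ zeros inside.

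By Jensen's formula, the product of the moduli of these zeros is $O(x^M)$. So one of them satisfies $|s|=O(x^{M/j_0})$. At this zero, (14)–(15) have a solution with $h(M)=-h(1-M)\ne0$. Lemma 2 gives property 2. ∎

## VI. Numerical Example

Take the network of Proposition 1 with $b=0$, $\varepsilon=1$ and $M=3m$, where $m\ge2$. In mode $\sigma$, agent $(n,\sigma)$ listens to $(n^+,\sigma)$, and agent $(n,-\sigma)$ listens to $(n^-,\sigma)$. There are $N=12m$ agents, all weights equal one, and the union graph is already balanced.

The second eigenvalue of $\mathcal K$ is $\cos(\pi/2M)$. For the functions in (12), we have

$$\sum_no(n)\big(o(n^+)-o(n^-)\big)=o(M)^2+o(1-M)^2-2o(0)o(1),$$

so $\langle f,\bar Pf\rangle\le\|f\|^2/2$. The connectivity is therefore $\lambda=1-\cos(2\pi/N)$.

**Proposition 2.** *On this network, for all $\mu,q>0$, the static law has speed at most*

$$2\mu m^{-2}(1+\mu/q)^{-m}\le2q/m^3.$$

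*Proof:* Let $s\in[-\mu/2,0]$ and $\beta=(s+\mu)/(s+\mu+q)$. Let $\mathcal K_\beta$ be the chain that moves from $n$ to $n^\pm$ with probability $(1\pm\beta)/2$. Equation (13) says that $-s/\mu$ is an eigenvalue of $I-\mathcal K_\beta$.

This chain is reversible, with weights $\varrho^{n-1}$ for $n\ge1$, where $\varrho=\frac{1+\beta}{1-\beta}\ge1+\mu/q$. Let $\ell(s)>0$ be the least eigenvalue of $I-\mathcal K_\beta$ on functions with $h(1-n)=-h(n)$. It is continuous in $s$.

Use the test function $h(n)=\min\{n,m\}$ for $n\ge1$. On the half $n\ge1$, its Dirichlet form is at most $m\varrho^m$ and its squared norm is at least $m^3\varrho^{2m}$. Hence $\ell(s)\le m^{-2}\varrho^{-m}\le1/4$. Thus $s+\mu\ell(s)$ has a zero in $[-\mu/2,0]$, and Lemma 2 applies. The last inequality in the statement is Bernoulli's. ∎

For $N=600$ and $q=1$, we have $\lambda\approx5.5\times10^{-5}$. Evaluating the formulas gives the following values.

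| Controller | Source of the value | Speed |
|---|---|---|
| Static law, $\mu=1$ | formula of [1, Theorem 4], namely $2\mu\lambda$ | $1.1\times10^{-4}$ |
| Static law, $\mu=1$ | Proposition 2 | at most $7.2\times10^{-19}$ |
| Controller (6), $r=16$, $\alpha=1$ | Theorem 1 | at least $8.5\times10^{-7}$ |

The static law does converge on this network, by [3]. It is the speed formula of [1] that fails, and Proposition 2 shows that it fails for every $\mu$ and $q$ once $N$ is large.

## VII. Conclusions and Discussions

On exponentially mixing random digraphs, the mean graph controls the worst-case speed of a rank-1 LTI controller only if the controller attenuates the recent topology to the level $\sqrt\lambda$. A cascade of $r$ identical lags achieves this at the least possible cost among rank-1 LTI controllers of order $r$, up to factors depending on $\kappa$. A fixed LTI controller can be exponentially slow whatever its rank.

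The constants have not been optimized. The converse theorems concern identical LTI controllers, and the worst case in Theorem 2 ranges over networks of all sizes. It remains open whether tuned controllers of higher rank, or time-varying linear controllers, can remove the factor $\log(1/\lambda)$.
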